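# A Short Convergence Proof for a Random Block-Coordinate Douglas–Rachford Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the almost sure weak convergence of the random block-coordinate Douglas–Rachford method of Briceño-Arias, Chierchia, Chouzenoux, and Pesquet. The proof rests on one inner product identity and one explicit positive supermartingale. It uses no conjugate function, no maximal monotonicity, and no theorem on stochastic quasi-Fejér sequences. The errors only need summable conditional first moments. Scalar examples show that two details of the printed statement have to be corrected.

## 1 Introduction

Training a sparse linear classifier means minimizing a nonsmooth penalty plus a large number of loss terms. Douglas–Rachford splitting [2, 3] handles each term through its proximity operator, and its random variants process only a few terms per iteration. Such a variant was designed in [1], with block-diagonal linear systems and with parameters that exploit the smoothness of the losses. The main result of that paper, [1, Proposition 1], is the almost sure weak convergence of its iterates.

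Random Douglas–Rachford iterations were analyzed in [4], in finite dimension and without errors (see also [5]). Hilbert spaces and stochastic errors were covered in [6], through stochastic quasi-Fejér sequences and the Robbins–Siegmund theorem [7]. Later splitting methods [8] and abstract schemes [9] still rely on the results of [6].

The proof in [1] relies on them too. It dualizes the problem, subtracts a quadratic from a conjugate function, checks maximal monotonicity in a renormed space, and computes the resolvents by Moreau's decomposition and a composition formula. It then invokes [6, Proposition 5.1]. The theory behind that result treats errors in two passes: one on the distance, for boundedness, and one on the squared distance, for the residual [6, Theorem 2.5]. The same two passes appear in recent work, such as the proof of [10, Theorem 3.1].

In this paper, we shorten both parts of this argument. Firstly, we drop the reduction. Substituting the equations of the algorithm into one identity gives the only inequality that we need. Secondly, we treat the errors in one pass, by following $\sqrt{1+\text{distance}^2}$. This quantity is Lipschitz, so errors enter additively and no cross terms appear. It is also at least $1$, so the estimate can be made multiplicative. The result is an explicit supermartingale starting from $1$, which needs no stopping time and no integrability of the iterates. Finally, second moments of the errors are no longer required.

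Several ingredients are borrowed. The linear system (2) comes from [1]. Identity (6) is [11, Lemma 2.1(ii)], and expresses the classical firm nonexpansiveness of the Douglas–Rachford operator [2, 3]. Weighting blocks by inverse probabilities and using a countable dense set of solutions are ideas of [4, 6]. Discounting an almost supermartingale goes back to [7]. The cluster point argument combines Browder's demiclosedness argument with that of Opial [12]. Our contribution is the direct verification and the one-pass estimate.

Read literally, [1, Proposition 1] is false, for two reasons.

- The printed dual update uses the stored vector $w_b^{[i]}$, and this can cause divergence. The proof in [1] analyzes the iteration that uses the current value $Q_b(\boldsymbol t^{[i]},\boldsymbol s^{[i]})$, displayed after its equation (27). We treat that iteration, and write $\widehat w_b^{[i]}$ for this value.
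- The independence assumption allows a stored block never to be refreshed. We prove that $\widehat{\boldsymbol w}^{[i]}$ converges to a solution under the printed assumptions alone. The stored vector $\boldsymbol w^{[i]}$ does so as soon as the activations are mutually independent, or are independent of a past that includes the stored vectors.

Section 2 contains the algorithm and the complete proof. Section 3 specializes the result to logistic regression, Section 4 gives the two counterexamples, and Section 5 concludes.

NOTATION: $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on a Hilbert space $\mathcal H$. For $\psi$ in this class, $\partial\psi$ is the subdifferential and $\operatorname{prox}_\psi$ the proximity operator. Weak convergence is written $\rightharpoonup$. We only take conditional expectations of nonnegative random variables, so they are always defined. The indices $b$ and $\ell$ range over $\{1,\dots,B\}$ and $\{1,\dots,L\}$.

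## 2 Optimization method

Let $\mathcal H_1,\dots,\mathcal H_B,\mathcal G_1,\dots,\mathcal G_L$ be separable real Hilbert spaces, and let $\boldsymbol{\mathcal H}=\bigoplus_b\mathcal H_b$.

**Problem 1.** Let $f_b\in\Gamma_0(\mathcal H_b)$, let $h_\ell\colon\mathcal G_\ell\to\mathbb R$ be convex with a $\beta_\ell$-Lipschitz gradient, where $\beta_\ell>0$, and let $A_{\ell,b}\colon\mathcal H_b\to\mathcal G_\ell$ be bounded and linear. We wish to
$$
\underset{\boldsymbol w\in\boldsymbol{\mathcal H}}{\text{minimize}}\quad\sum_b f_b(w_b)+\sum_\ell h_\ell\Big(\sum_b A_{\ell,b}w_b\Big).
$$
The solution set $\mathcal E$ is supposed nonempty.

**Algorithm 1.** Choose $\eta\in\,]0,1]$, $\tau_b>0$, $\gamma_\ell>0$, and $\rho_\ell\ge0$ with $B\beta_\ell\rho_\ell\le1$ and $\gamma_\ell\rho_\ell<1$. Set
$$
\kappa_\ell=B(1-\gamma_\ell\rho_\ell),\qquad
C_b=\Big(\mathrm{Id}+\tau_b\sum_\ell\frac{\gamma_\ell A_{\ell,b}^*A_{\ell,b}}{1+\gamma_\ell\rho_\ell}\Big)^{-1},\qquad
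u_b^{[0]}=\sum_\ell\frac{A_{\ell,b}^*s_{\ell,b}^{[0]}}{1+\gamma_\ell\rho_\ell}.
\tag{1}
$$
For $i=0,1,\dots$, choose $\mu^{[i]}\in\,]\eta,2-\eta[$ and compute, for all $b$ and $\ell$,
$$
\left\lfloor
\begin{aligned}
\widehat w_b^{[i]}&=C_b\big(t_b^{[i]}-\tau_bu_b^{[i]}\big)\\
w_b^{[i+1]}&=w_b^{[i]}+\varepsilon_b^{[i]}\big(\widehat w_b^{[i]}-w_b^{[i]}\big)\\
t_b^{[i+1]}&=t_b^{[i]}+\varepsilon_b^{[i]}\mu^{[i]}\Big(\operatorname{prox}_{\tau_bf_b}\big(2w_b^{[i+1]}-t_b^{[i]}\big)+a_b^{[i]}-w_b^{[i+1]}\Big)\\
v_{\ell,b}^{[i+1]}&=v_{\ell,b}^{[i]}+\varepsilon_{B+\ell}^{[i]}\Big(\frac{s_{\ell,b}^{[i]}+\gamma_\ell A_{\ell,b}\widehat w_b^{[i]}}{1+\gamma_\ell\rho_\ell}-v_{\ell,b}^{[i]}\Big)\\
p_\ell^{[i]}&=\sum_b\big(2v_{\ell,b}^{[i+1]}-s_{\ell,b}^{[i]}\big)\\
q_\ell^{[i]}&=\operatorname{prox}_{\kappa_\ell h_\ell/\gamma_\ell}\big(p_\ell^{[i]}/\gamma_\ell\big)+d_\ell^{[i]}\\
s_{\ell,b}^{[i+1]}&=s_{\ell,b}^{[i]}+\varepsilon_{B+\ell}^{[i]}\mu^{[i]}\Big(\frac{p_\ell^{[i]}-\gamma_\ell q_\ell^{[i]}}{\kappa_\ell}-v_{\ell,b}^{[i+1]}\Big)\\
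u_b^{[i+1]}&=u_b^{[i]}+\sum_\ell\frac{\varepsilon_{B+\ell}^{[i]}}{1+\gamma_\ell\rho_\ell}A_{\ell,b}^*\big(s_{\ell,b}^{[i+1]}-s_{\ell,b}^{[i]}\big).
\end{aligned}
\right.
$$

Besides elementary Hilbert space and probability theory, we use four textbook facts.

- **(F1)** For $\psi\in\Gamma_0(\mathcal H)$, $z=\operatorname{prox}_\psi(\nu)$ if and only if $\nu-z\in\partial\psi(z)$ [13, Proposition 16.44]. Moreover, $\langle g-g'\mid z-z'\rangle\ge0$ whenever $g\in\partial\psi(z)$ and $g'\in\partial\psi(z')$.
- **(F2)** For all $q,q'\in\mathcal G_\ell$, $\langle q-q'\mid\nabla h_\ell(q)-\nabla h_\ell(q')\rangle\ge\beta_\ell^{-1}\|\nabla h_\ell(q)-\nabla h_\ell(q')\|^2$ (Baillon–Haddad, [13, Corollary 18.17]).
- **(F3)** $\boldsymbol w\in\mathcal E$ if and only if $-\sum_\ell A_{\ell,b}^*\nabla h_\ell\big(\sum_cA_{\ell,c}w_c\big)\in\partial f_b(w_b)$ for every $b$ (Fermat's rule and the sum rule, [13, Chapter 16]).
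- **(F4)** A nonnegative supermartingale converges almost surely to a finite limit [14, Chapter 11].

**Proposition 1.** *Let $w_b^{[0]},t_b^{[0]},a_b^{[i]}$ be $\mathcal H_b$-valued random variables, and let $v_{\ell,b}^{[0]},s_{\ell,b}^{[0]},d_\ell^{[i]}$ be $\mathcal G_\ell$-valued random variables. Let $(\boldsymbol\varepsilon^{[i]})_{i\in\mathbb N}$ be identically distributed with values in $\{0,1\}^{B+L}\setminus\{\boldsymbol 0\}$. Set $\chi^{[i]}=\sigma(\boldsymbol t^{[0]},\dots,\boldsymbol t^{[i]},\boldsymbol s^{[0]},\dots,\boldsymbol s^{[i]})$ and suppose that*

*(i) for every $i$, $\boldsymbol\varepsilon^{[i]}$ is independent of $\chi^{[i]}$;*

*(ii) for every $b$, $\sum_i\mathsf E(\|a_b^{[i]}\|\mid\chi^{[i]})<+\infty$ a.s.;*

*(iii) for every $\ell$, $\sum_i\mathsf E(\|d_\ell^{[i]}\|\mid\chi^{[i]})<+\infty$ a.s.;*

*(iv) for every $k\in\{1,\dots,B+L\}$, $\pi_k=\mathsf P[\varepsilon_k^{[0]}=1]>0$.*

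*Then there is an $\mathcal E$-valued random variable $\overline{\boldsymbol w}$ such that, almost surely, $\widehat{\boldsymbol w}^{[i]}\rightharpoonup\overline{\boldsymbol w}$, and $w_b^{[i]}\rightharpoonup\overline w_b$ for every block $b$ that is activated infinitely often.*

*Moreover, $\boldsymbol w^{[i]}\rightharpoonup\overline{\boldsymbol w}$ almost surely if the $\boldsymbol\varepsilon^{[i]}$ are mutually independent, or if (i) holds with $\boldsymbol w^{[0]},\dots,\boldsymbol w^{[i]}$ adjoined to $\chi^{[i]}$.*

*Proof.* Let $\mathcal K=\boldsymbol{\mathcal H}\oplus\mathcal G_1^B\oplus\dots\oplus\mathcal G_L^B$. A point $x=(\boldsymbol t,\boldsymbol s)\in\mathcal K$ has $B+L$ blocks, $x_b=t_b$ and $x_{B+\ell}=(s_{\ell,b})_b$. We use the two equivalent Hilbert norms
$$
\|x\|_{\mathcal K}^2=\sum_b\frac{\|t_b\|^2}{\tau_b}+\sum_{\ell,b}\frac{\|s_{\ell,b}\|^2}{\gamma_\ell},\qquad
\|x\|_\pi^2=\sum_b\frac{\|t_b\|^2}{\pi_b\tau_b}+\sum_{\ell,b}\frac{\|s_{\ell,b}\|^2}{\pi_{B+\ell}\gamma_\ell}.
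$$

**Step 1: the residual.** Given $x\in\mathcal K$, let $y=(\boldsymbol w,\boldsymbol v)$ solve
$$
t_b=w_b+\tau_b\sum_\ell A_{\ell,b}^*v_{\ell,b},\qquad
s_{\ell,b}=v_{\ell,b}+\gamma_\ell(\rho_\ell v_{\ell,b}-A_{\ell,b}w_b).
\tag{2}
$$
Eliminating $\boldsymbol v$ shows that the unique solution is
$$
w_b=C_b\Big(t_b-\tau_b\sum_\ell\frac{A_{\ell,b}^*s_{\ell,b}}{1+\gamma_\ell\rho_\ell}\Big),\qquad
v_{\ell,b}=\frac{s_{\ell,b}+\gamma_\ell A_{\ell,b}w_b}{1+\gamma_\ell\rho_\ell}.
$$
In particular, $W\colon x\mapsto\boldsymbol w$ is bounded and linear. Set $p_\ell=\sum_b(2v_{\ell,b}-s_{\ell,b})$. By (F1), the conditions
$$
2w_b-t_b=z_b+\tau_bg_b,\qquad g_b\in\partial f_b(z_b),
\tag{3}
$$
$$
p_\ell=\gamma_\ell q_\ell+\kappa_\ell r_\ell,\qquad r_\ell=\nabla h_\ell(q_\ell)
\tag{4}
$$
determine $z_b,g_b,q_\ell,r_\ell$ uniquely, with $z_b=\operatorname{prox}_{\tau_bf_b}(2w_b-t_b)$ and $q_\ell=\operatorname{prox}_{\kappa_\ell h_\ell/\gamma_\ell}(p_\ell/\gamma_\ell)$. Define $\zeta\in\mathcal K$ by $\zeta_b=z_b$ and $\zeta_{B+\ell}=(r_\ell,\dots,r_\ell)$, and put
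$$
Rx=y-\zeta,\qquad Z=\{x\in\mathcal K\mid Rx=0\}.
$$

Now let $x^{[i]}=(\boldsymbol t^{[i]},\boldsymbol s^{[i]})$. The last line of the algorithm preserves the relation between $\boldsymbol u$ and $\boldsymbol s$ in (1), so $\widehat{\boldsymbol w}^{[i]}=Wx^{[i]}$. An active block first overwrites its stored variable with the corresponding block of $y$, and an inactive block does not move. Therefore
$$
x^{[i+1]}=\widetilde x^{[i]}+e^{[i]},\qquad
\widetilde x^{[i]}_k=x_k^{[i]}-\varepsilon_k^{[i]}\mu^{[i]}(Rx^{[i]})_k,
\tag{5}
$$
where $e^{[i]}$ has components $\varepsilon_b^{[i]}\mu^{[i]}a_b^{[i]}$ and $-\varepsilon_{B+\ell}^{[i]}\mu^{[i]}\gamma_\ell d_\ell^{[i]}/\kappa_\ell$. By (ii) and (iii), the sequence $\delta_i=\mathsf E(\|e^{[i]}\|_\pi\mid\chi^{[i]})$ is almost surely summable.

**Step 2: one identity.** Let $\Delta$ denote the difference between the values of a quantity at two points $x,x'\in\mathcal K$. Since $R=y-\zeta$, expanding both sides gives
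$$
\langle\Delta x\mid\Delta R\rangle_{\mathcal K}-\|\Delta R\|_{\mathcal K}^2
=\langle\Delta(x-y)\mid\Delta y\rangle_{\mathcal K}+\langle\Delta(2y-x-\zeta)\mid\Delta\zeta\rangle_{\mathcal K}.
\tag{6}
$$
Substitute (2) into the first term on the right. The terms containing $A_{\ell,b}$ cancel, which leaves $\sum_{\ell,b}\rho_\ell\|\Delta v_{\ell,b}\|^2\ge0$.

By (3), block $b$ of $2y-x-\zeta$ is $\tau_bg_b$. By (4), the components of its block $B+\ell$ add up to $p_\ell-Br_\ell=\gamma_\ell(q_\ell-B\rho_\ell r_\ell)$. The second term is thus
$$
\sum_b\langle\Delta g_b\mid\Delta z_b\rangle+\sum_\ell\big(\langle\Delta q_\ell\mid\Delta r_\ell\rangle-B\rho_\ell\|\Delta r_\ell\|^2\big).
$$
It is nonnegative by (F1), (F2), and $B\rho_\ell\le\beta_\ell^{-1}$. Hence
$$
\|Rx-Rx'\|_{\mathcal K}^2\le\langle x-x'\mid Rx-Rx'\rangle_{\mathcal K}.
\tag{7}
$$
In particular, $R$ is continuous, hence measurable.

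**Step 3: $W(Z)=\mathcal E$.** In view of (2), the first equations of (3) and (4) read
$$
w_b-z_b=\tau_b\Big(g_b+\sum_\ell A_{\ell,b}^*v_{\ell,b}\Big),\qquad
(1-\gamma_\ell\rho_\ell)\sum_b(v_{\ell,b}-r_\ell)=\gamma_\ell\Big(q_\ell-\sum_bA_{\ell,b}w_b\Big).
\tag{8}
$$
If $Rx=0$, then $z_b=w_b$ and $v_{\ell,b}=r_\ell$, so (8) gives the condition in (F3).

Conversely, let $\boldsymbol w\in\mathcal E$. Take $q_\ell=\sum_bA_{\ell,b}w_b$, $v_{\ell,b}=r_\ell=\nabla h_\ell(q_\ell)$, $z_b=w_b$, and $g_b=-\sum_\ell A_{\ell,b}^*r_\ell$, and define $x$ by (2). Then (8) holds and $g_b\in\partial f_b(z_b)$ by (F3). So (3) and (4) hold, $Rx=0$, and $Wx=\boldsymbol w$. In particular, $Z\ne\varnothing$.

**Step 4: one supermartingale.** Fix $x^*\in Z$ and set
$$
\phi(x)=\sqrt{1+\|x-x^*\|_\pi^2},\qquad
\phi_i=\phi(x^{[i]}),\qquad
\theta_i=\frac{\eta^2\|Rx^{[i]}\|_{\mathcal K}^2}{2\phi_i^2}.
$$
Expand $\phi(\widetilde x^{[i]})^2$ block by block, using $(\varepsilon_k^{[i]})^2=\varepsilon_k^{[i]}$. By (i), conditioning on $\chi^{[i]}$ replaces $\varepsilon_k^{[i]}$ with $\pi_k$, which cancels the weight $1/\pi_k$. By (7) and $\mu^{[i]}(2-\mu^{[i]})\ge\eta^2$, we obtain
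$$
\mathsf E\big(\phi(\widetilde x^{[i]})^2\mid\chi^{[i]}\big)
=\phi_i^2-2\mu^{[i]}\langle x^{[i]}-x^*\mid Rx^{[i]}\rangle_{\mathcal K}+(\mu^{[i]})^2\|Rx^{[i]}\|_{\mathcal K}^2
\le\phi_i^2(1-2\theta_i).
$$
The function $\phi$ is $1$-Lipschitz for $\|\cdot\|_\pi$, and $\phi_i\ge1$. So (5) and Jensen's inequality yield
$$
\mathsf E(\phi_{i+1}\mid\chi^{[i]})\le\phi_i\sqrt{1-2\theta_i}+\delta_i\le\phi_i(1-\theta_i+\delta_i)\le\phi_i\exp(\delta_i-\theta_i).
$$
Consequently,
$$
M_i=\frac{\phi_i}{\phi_0}\exp\sum_{j<i}(\theta_j-\delta_j)
$$
is a positive supermartingale with $M_0=1$.

By (F4) and the summability of $(\delta_i)$, the product $\phi_i\cdot\exp\sum_{j<i}\theta_j$ converges almost surely to a finite limit. Both factors are at least $1$ and the second is nondecreasing, so each has a finite limit. In particular, $\theta_i\to0$. Thus, almost surely,
$$
\|x^{[i]}-x^*\|_\pi\ \text{converges}\qquad\text{and}\qquad Rx^{[i]}\to0.
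\tag{9}
$$

**Step 5: the limit.** Let $D$ be a countable dense subset of $Z$. Work on an event of probability one on which (9) holds for all $x^*\in D$. There, $(x^{[i]})$ is bounded. If a subsequence converges weakly to $x'$, passing to the limit in (7) with $x=x^{[i]}$ gives $\|Rx'\|_{\mathcal K}^2\le0$, so $x'\in Z$.

For $\xi,\xi'\in D$, subtracting squared distances shows that $\langle x^{[i]}\mid\xi-\xi'\rangle_\pi$ converges. Any two weak cluster points $x',x''$ therefore satisfy $\langle x'-x''\mid\xi-\xi'\rangle_\pi=0$. Letting $\xi\to x'$ and $\xi'\to x''$ in $D$ gives $x'=x''$. Hence $x^{[i]}\rightharpoonup\overline x\in Z$.

Give $\overline x$ a fixed value in $Z$ on the remaining null set. It is measurable, because its coordinates in a countable orthonormal basis are. By Step 3, $\widehat{\boldsymbol w}^{[i]}=Wx^{[i]}\rightharpoonup\overline{\boldsymbol w}:=W\overline x\in\mathcal E$.

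It remains to treat the stored blocks. Since $w_b^{[i+1]}\in\{w_b^{[i]},\widehat w_b^{[i]}\}$, we have $w_b^{[i]}\rightharpoonup\overline w_b$ provided that $w_b^{[i+1]}=\widehat w_b^{[i]}$ infinitely often. This holds when block $b$ is activated infinitely often, which is almost sure for independent activations.

Under the other condition, let $N_{m,n}$ be the event that $w_b^{[i+1]}\ne\widehat w_b^{[i]}$ for all $m\le i<n$. This event is independent of $\boldsymbol\varepsilon^{[n]}$, and $N_{m,n+1}\subset N_{m,n}\cap[\varepsilon_b^{[n]}=0]$. So $\mathsf P(N_{m,n})\le(1-\pi_b)^{n-m}\to0$ as $n\to+\infty$, for every $m$. ∎

**Remark 1.**

(i) In [1], the series $\sum_i\sqrt{\mathsf E(\|a_b^{[i]}\|^2\mid\chi^{[i]})}$ and $\sum_i\sqrt{\mathsf E(\|d_\ell^{[i]}\|^2\mid\chi^{[i]})}$ are assumed finite. This implies assumptions (ii) and (iii) by Jensen's inequality. Our assumptions also allow errors of infinite variance.

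(ii) The parameter range is exactly that of [1], including the boundary case $B\beta_\ell\rho_\ell=1$. The initial points need no moments, and the errors may depend on the current activation.

(iii) If $\rho_\ell=0$, Step 2 only needs the monotonicity of $\partial h_\ell$. The proof then covers any $h_\ell\in\Gamma_0(\mathcal G_\ell)$, with $r_\ell\in\partial h_\ell(q_\ell)$ in (4), provided that some point satisfies the condition in (F3) with subgradients in place of gradients. Such points are minimizers, and they form the set $W(Z)$. This justifies [1, Remark 1(iv)] under that qualification.

## 3 Sparse logistic regression

### 3.1 Optimization algorithm

Consider samples $(x_{\ell,1},\dots,x_{\ell,B})\in\mathbb R^{N_1}\times\dots\times\mathbb R^{N_B}$ with labels $y_\ell\in\{-1,+1\}$. In Problem 1, let $A_{\ell,b}=y_\ell x_{\ell,b}^\top$, let each $f_b$ be a positive multiple of a norm, and let $h_\ell=h\colon v\mapsto\log(1+e^{-v})$.

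The objective is continuous and coercive, so $\mathcal E\ne\varnothing$. Since $0<h''\le1/4$, Proposition 1 applies whenever $0\le\rho_\ell\le4/B$ and $\gamma_\ell\rho_\ell<1$. The dimension is finite, so the convergence holds in norm.

### 3.2 Proximity operator

For completeness, we also recover [1, Propositions 2 and 3]. The equation below defines the generalized Lambert value $\mathrm W_{\exp(-v)}(\gamma e^{-v})$ and is obtained as in [1]. The expansion has a shorter proof.

**Proposition 2.** *Let $\gamma>0$ and $v\in\mathbb R$. Then $\operatorname{prox}_{\gamma h}(v)=v+\omega$, where $\omega$ is the unique real solution of $\omega(e^\omega+e^{-v})=\gamma e^{-v}$. With $\xi=e^{\gamma+v}$, we have, as $v\to-\infty$,*
$$
\omega=\gamma\big(1-\xi+(1+\gamma)\xi^2\big)+O(\xi^3).
$$

*Proof.* By (F1), $\omega$ is characterized by $\omega=\gamma/(1+e^{v+\omega})$, which is the stated equation. Thus $0<\omega<\gamma$ and $\omega=\gamma/(1+\xi e^{\omega-\gamma})$. This relation gives first $\omega-\gamma=O(\xi)$, and then $\omega-\gamma=-\gamma\xi+O(\xi^2)$. Substituting $e^{\omega-\gamma}=1-\gamma\xi+O(\xi^2)$ once more gives the expansion. ∎

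## 4 Counterexamples

We now justify the two corrections announced in Section 1. Take $B=L=1$, $\mathcal H_1=\mathcal G_1=\mathbb R$, no errors, and
$$
f_1(w)=\tfrac12w^2,\quad h_1(q)=\tfrac92q^2,\quad A_{1,1}=3,\quad\tau_1=\gamma_1=1,\quad\rho_1=0,\quad\eta=\tfrac14,\quad\mu^{[i]}=\tfrac32.
$$
Then $\mathcal E=\{0\}$. Start from $t^{[0]}=0$ and always activate the dual block. Let $\omega_i$ be the primal value used in the update of $v$, so that $\omega_i=\widehat w^{[i]}$ in Algorithm 1. Direct substitution gives
$$
t^{[i]}=0,\qquad\widehat w^{[i]}=-0.3\,s^{[i]},\qquad s^{[i+1]}=0.85\,s^{[i]}+3.6\,\omega_i.
$$

**Example 1 (stored values in the dual update).** Let $s^{[0]}=1$ and $w^{[0]}=0$, and always activate both blocks. The algorithm printed in [1] has $\omega_i=w^{[i]}$, so that
$$
s^{[i+1]}=0.85\,s^{[i]}-1.08\,s^{[i-1]}\qquad(i\ge1).
$$
Both characteristic roots have modulus $\sqrt{1.08}>1$. Hence $(s^{[i]})$ and $(w^{[i]})$ are unbounded, although every assumption of [1, Proposition 1] holds. By contrast, Algorithm 1 gives $s^{[i+1]}=-0.23\,s^{[i]}$.

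Taking $\omega_i=w^{[i+1]}$ agrees with Algorithm 1 when the primal block is always active, but fails in general. Activate that block independently with probability $1/10$. Between two consecutive activations that are $n$ steps apart, $s$ is multiplied by $8.2\,(0.85)^n-7.2$. The modulus of this factor is $0.23$ for $n=1$ and exceeds $1.27$ for $n\ge2$. Since $0.1\log0.23+0.9\log1.27>0$, the strong law of large numbers shows that the iterates are almost surely unbounded.

**Example 2 (a block that is never refreshed).** Run Algorithm 1 from $s^{[0]}=0$ and $w^{[0]}=1$. Toss one fair coin $\xi\in\{0,1\}$, and set $\boldsymbol\varepsilon^{[i]}=(\xi,1)$ for every $i$. Then $t^{[i]}=s^{[i]}=0$ for all $i$, so $\chi^{[i]}$ is trivial and all the assumptions of [1, Proposition 1] hold. Yet, with probability $1/2$, $w^{[i]}=1\notin\mathcal E$ for every $i$. Some condition that refreshes the stored blocks is therefore necessary.

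## 5 Conclusion

We have derived the convergence of the random Douglas–Rachford method of [1] from identity (6) and the supermartingale $(M_i)$, using only textbook facts. The proof covers the full parameter range of [1] and a wider class of errors. It also shows that the dual update must use current primal values, and that the stored primal vector converges to a solution once its blocks keep being refreshed.
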